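# Convergence or carousel: concatenated opinion dynamics with arbitrary stubbornness feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sequence of Friedkin–Johnsen (FJ) discussions, each starting where the previous one ended. Between discussions, every agent's stubbornness is reset in $(0,1]$ by an arbitrary rule, for instance in response to a vote. We show that, on a fixed strongly connected network, opinions converge under every such rule if and only if the network has no *carousel*: a nonconstant placement of the agents on a circle in which every link points forward by less than half a turn. Without a carousel, the total distance travelled by the opinions is bounded uniformly over all rules. With one, any initial disagreement can be turned into perpetual oscillation of every opinion. For time-varying networks containing a fixed, strongly connected, carousel-free subgraph with weights bounded below, a given stubbornness sequence yields consensus from all initial opinions if and only if at most one agent has summable susceptibility. The graph condition is coNP-complete to decide, but holds with high probability in random digraphs above the connectivity threshold.

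## I. Introduction

Negotiations often proceed through many meetings, each inheriting the positions reached in the last. The concatenated FJ model describes such a process by chaining FJ discussions [2]. Sufficient conditions for its consensus were obtained in [3], [4], and the model was applied to climate negotiations in [5].

More recent work lets stubbornness react to votes. In [6], agents become increasingly stubborn. Wang, Swartling Sennhed, Ohlin and Tegling [1] let agents switch back and forth between full and partial stubbornness, according to whether their distance from the median exceeds a common threshold. They prove convergence on every fixed strongly connected network, and leave other voting rules and time-varying networks open. The rule that negotiators actually follow is rarely known. We therefore ask when the network alone guarantees convergence, whatever the rule.

General consensus theory does not settle this question. Its usual hypotheses are bounded or slowly growing intervals between interactions [7]–[9], reciprocity or balance of influence [10], [11], [13], or a rooted graph at every step [12]. All of these can fail here. A fully stubborn agent influences others without being influenced, two such agents leave the graph without a root, and intransigence may last arbitrarily long. The recent criteria of [14] avoid these hypotheses, but assume lower bounds on cumulative influence along the run, which is the kind of estimate we need to prove. A classical three-agent example shows that oscillation is possible [7], [8].

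We identify the exact obstruction, which we call a carousel. The key step shows that, without a carousel, disagreement contracts by a fixed factor once every agent has compromised enough, however long this takes (Theorem 1). This leads to a characterization of the fixed networks on which every feedback rule converges (Theorem 2). The same condition decides whether asynchronous DeGroot averaging, studied under random update orders in [15], reaches consensus under every fair order (Corollary 1). For time-varying networks with a carousel-free backbone, we obtain a necessary and sufficient condition for consensus (Theorem 3). Finally, we show that carousels are hard to detect but rare (Theorem 4).

Some ingredients have precedents. For general finite sets of matrices, deciding consensus is NP-hard [16], and convergence of all products is related to bounded variation in [17]. Cycling under periodic update schedules has been studied for disjunctive Boolean networks [18]. Carousels are a variant, with ties allowed, of circular colourings of digraphs [19], and we describe them through the push operation studied in [20].

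Section II presents the model and the problem, Section III proves the results, and Section IV concludes.

## II. Preliminaries and problem formulation

### A. Notations

The agents form the set $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. Vectors are bold, $\mathbf 1$ is the vector of ones, and $\mathbf e_i$ is the $i$th unit vector. Inequalities and absolute values of vectors are entrywise. Stochastic means row stochastic.

### B. Basic notions from graph theory

Digraphs $\mathcal G=(\mathcal V,\mathcal E)$ have no loops. A link $(j,i)$, also written $j\to i$, means that $i$ listens to $j$, and $\mathcal N_i:=\{j:(j,i)\in\mathcal E\}$. The digraph $\mathcal G_W$ of a stochastic matrix $W$ has the links $(j,i)$ with $j\ne i$ and $w_{ij}>0$.

We use the *maximum principle*: if every node of $\mathcal G_W$ is reachable from a set $\mathcal R$, and $u_i\le[W\mathbf u]_i$ for $i\notin\mathcal R$, then $\mathbf u$ attains its maximum in $\mathcal R$. Indeed, a maximizer outside $\mathcal R$ listens only to maximizers.

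**Definition 1.** Given $\phi:\mathcal V\to\mathbb R/2\mathbb Z$, the *advance* of a link $(j,i)$ is the representative of $\phi_i-\phi_j$ in $[0,2)$. The map $\phi$ is a *seating* if all advances lie in $[0,1)$, and a *strict seating* if they lie in $(0,1)$. A *carousel* of a strongly connected digraph is a nonconstant seating.

For $\mathcal S\subseteq\mathcal V$, let $\mathcal G^{\mathcal S}$ be obtained by *pushing* $\mathcal S$, that is, by reversing all links with exactly one end in $\mathcal S$.

**Lemma 1.**

*(a) A strongly connected $\mathcal G$ has a carousel if and only if, for some nonempty $\mathcal S\subsetneq\mathcal V$, no directed cycle of $\mathcal G^{\mathcal S}$ meets both $\mathcal S$ and its complement.*

*(b) A digraph $\mathcal G$ on $N$ nodes has a strict seating if and only if some $\mathcal G^{\mathcal S}$ is acyclic. In that case all advances can be taken to be at least $1/N$.*

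*Proof.* Write $\phi_i=c_i+t_i$ with $c_i\in\{0,1\}$ and $t_i\in[0,1)$, and let $\mathcal S=\{i:c_i=1\}$. The link $(j,i)$ has advance in $[0,1)$ exactly when
$$c_i=c_j \text{ and } t_j\le t_i,\qquad\text{or}\qquad c_i\ne c_j\text{ and }t_i<t_j .$$
Thus $\phi$ is a seating exactly when $t$ is nondecreasing along the links of $\mathcal G^{\mathcal S}$ and strictly increasing along the reversed ones. Such a $t$ exists if and only if no reversed link lies on a directed cycle, as one sees by ordering the strong components topologically. If $c$ is constant and $\mathcal G$ is strongly connected, then $t$ must be constant too. This proves (a).

A seating is strict exactly when $t$ increases strictly along all links of $\mathcal G^{\mathcal S}$. This is possible exactly when $\mathcal G^{\mathcal S}$ is acyclic, and then $t$ can take values in $\{0,1/N,\dots,(N-1)/N\}$. ∎

**Remark 1.** If $u\to v\to u'$ and a seating has $\phi_u=\phi_{u'}$, then $\phi_v=\phi_u$, since the two advances sum to less than $2$. In particular, agents who listen to each other share a seat, so connected undirected networks have no carousel. Neither does a strongly connected network in which one agent is heard by all others: all seats then lie in a half-open half circle, where no link can point backward.

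On the other hand, a strongly connected network has a carousel if it splits into three nonempty blocs, each listening only to itself and to its predecessor in a cyclic order.

### C. The Friedkin–Johnsen (FJ) model

Let $W$ be stochastic and $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$, where $\theta_i\in(0,1]$ is the stubbornness of agent $i$. The FJ iteration
$$\mathbf y(t+1)=(I-\Theta)W\mathbf y(t)+\Theta\mathbf y(0)$$
converges to $P\mathbf y(0)$, where
$$P=(I-(I-\Theta)W)^{-1}\Theta=\sum_{m\ge0}[(I-\Theta)W]^m\Theta .$$
The matrix $P$ is stochastic, invertible and continuous in $\Theta$. Its entries are positive if $\mathcal G_W$ is strongly connected and all $\theta_i<1$.

### D. The concatenated FJ model with arbitrary feedback

Event $s\in\mathbb N$ has weights $W(s)$, stubbornness $\Theta(s)$ and corresponding matrix $P(s)$. The concatenated model is $\mathbf x(s+1)=P(s)\mathbf x(s)$. In terms of the *susceptibilities* $\alpha_i(s):=1-\theta_i(s)\in[0,1)$, it reads
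$$x_i(s+1)=\theta_i(s)x_i(s)+\alpha_i(s)[W(s)\mathbf x(s+1)]_i. \tag{1}$$

We impose nothing on how $\Theta(s)$ is chosen. A statement about all stubbornness sequences therefore covers all voting rules, personal thresholds, memory effects and strategies. A sequence is *two-mode* if $\theta_i(s)\in\{\bar\theta_i,1\}$ for fixed levels $\bar\theta_i\in(0,1)$, as in [1].

**Assumption 1.** There are a strongly connected digraph $\mathcal G$, called the *backbone*, and $\omega\in(0,\frac12]$ such that $w_{ij}(s)\ge\omega$ for all links $(j,i)$ of $\mathcal G$ and all $s$.

Other links may appear and disappear freely. For a fixed strongly connected network, we take $\mathcal G=\mathcal G_W$.

Let $d(s):=\max_ix_i(s)-\min_ix_i(s)$. The intervals spanned by the opinions are nested, so $d$ is nonincreasing and
$$|x_i(s+1)-x_i(s)|\le\alpha_i(s)d(s). \tag{2}$$
Iterating (1) gives, for $a<b$,
$$x_i(b)=\pi x_i(a)+\sum_{s=a}^{b-1}\gamma_s[W(s)\mathbf x(s+1)]_i, \tag{3}$$
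where $\gamma_s\ge0$, $\sum_s\gamma_s=1-\pi$ and $0<\pi\le\exp\big(-\sum_{s=a}^{b-1}\alpha_i(s)\big)$.

Agent $i$ is *persistent* if $\sum_s\alpha_i(s)=\infty$. In a two-mode sequence, this means that it compromises infinitely often.

**Lemma 2.** *Under Assumption 1, if $x_k(s)$ converges and all agents other than $k$ are persistent, then all opinions converge to the same limit.*

*Proof.* Let $m_i=\limsup_s x_i(s)$ and $m=\max_im_i$. For $i\neq k$ and $j\in\mathcal N_i$, (3) gives $m_i\le\omega m_j+(1-\omega)m$. So $m_i=m$ implies $m_j=m$. Following a path from $k$ to a maximizer backwards gives $m_k=m$. The same argument applies to lower limits. ∎

The next lemma says that, on a fixed network, no opinion travels much farther than those that influence it.

**Lemma 3.** *Let $W(s)\equiv W$, and let every node of $\mathcal G_W$ be reachable from $\mathcal R$. Let $H_{\mathcal R}$ be the largest expected hitting time of $\mathcal R$ for the Markov chain $W$. For any $a<b$, the distances $v_i:=\sum_{s=a}^{b-1}|x_i(s+1)-x_i(s)|$ satisfy*
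$$\max_{i\in\mathcal V} v_i\le\max_{k\in\mathcal R}v_k+H_{\mathcal R}\,d(a).$$

*Proof.* Put $\boldsymbol\delta(s)=\mathbf x(s+1)-\mathbf x(s)$ and $\boldsymbol\rho(s)=(W-I)\mathbf x(s)$. By (1),
$$\theta_i(s)\delta_i(s)=\alpha_i(s)\rho_i(s+1), \tag{4}$$
so $\delta_i(s)$ and $\rho_i(s+1)$ never have opposite signs. Since $\boldsymbol\rho(s+1)+\boldsymbol\delta(s)=\boldsymbol\rho(s)+W\boldsymbol\delta(s)$, we get
$$|\boldsymbol\rho(s+1)|+|\boldsymbol\delta(s)|\le|\boldsymbol\rho(s)|+W|\boldsymbol\delta(s)| .$$
Summing over $s$ gives $\mathbf v\le d(a)\mathbf 1+W\mathbf v$. The vector $\mathbf h$ of expected hitting times vanishes on $\mathcal R$ and satisfies $h_i=1+[W\mathbf h]_i$ elsewhere. Apply the maximum principle to $\mathbf v-d(a)\mathbf h$. ∎

**Example 1** (after [7], [8]). Take the cycle $1\to2\to3\to1$ and $\mathbf x(0)=(1,0,0)^\top$. Let agents $2,1,3,2,1,3,\dots$ compromise alone, for spells of rapidly increasing length. The opinions then pass repeatedly near
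$$(1,1,0),\ (0,1,0),\ (0,1,1),\ (0,0,1),\ (1,0,1),\ (1,0,0).$$
Every agent is persistent, yet no opinion converges.

### E. Problem formulation

**Definition 2.** A trajectory *achieves consensus* if $\mathbf x(s)\to c\mathbf 1$ for some $c\in\mathbb R$.

**Problem 1.** Determine the fixed networks on which (1) converges for every stubbornness sequence. On these networks, determine the sequences that yield consensus.

## III. Main results

We measure time in *rounds* $[s_r,s_{r+1})$. Set $s_0=0$, and let $s_{r+1}$ be the least integer such that
$$\sum_{s_r\le s<s_{r+1}}\alpha_i(s)\ge1\quad\text{for every } i.$$
If there is none, set $s_{r+1}=\infty$, and this round is the last. All rounds are finite when all agents are persistent. By minimality, every round, finite or not, has an agent $k$ with
$$\sum_{s_r\le s<s_{r+1}}\alpha_k(s)<2. \tag{5}$$

**Theorem 1.** *Let Assumption 1 hold with a backbone that has no carousel. Put $K=4n^4(n+1)^4$ and $M=K(n+2)^2$. For every stubbornness sequence, whenever $s_{r+K}$ is finite,*
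$$d(s_{r+K})\le(1-\omega^M)\,d(s_r).$$

The idea is that, if disagreement barely shrinks, every agent must swing repeatedly between the two extremes. We count these swings at many precisions and find a moment at which they interlace. The order of the next swings then yields a carousel.

*Proof.* The case $d(s_r)=0$ is trivial. Otherwise, shift time and rescale opinions so that $r=0$, $\min_ix_i(0)=0$ and $\max_ix_i(0)=1$. Suppose that $d(s_K)>1-\omega^M$. At each time $s\le s_K$, all opinions then lie in $[0,1]$, one is below $\omega^M$, and one is above $1-\omega^M$.

Let $\Lambda=M-2n$. For each *level* $\ell\in\{0,\dots,\Lambda\}$, define two zones
$$Z_0^\ell=[0,\omega^\ell/3],\qquad Z_1^\ell=[1-\omega^\ell/3,1].$$
Both zones of level $\Lambda$ are occupied at all times $s\le s_K$.

*Step 1: entering the zones.* We prove two facts.

- **(A)** If $\ell\ge1$, $x_i(s-1)\notin Z_c^\ell$ and $x_i(s)\in Z_c^\ell$, then $x_j(s)\in Z_c^{\ell-1}$ for all $j\in\mathcal N_i$.
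- **(B)** For $n\le r\le K$, every opinion visits both $Z_0^\Lambda$ and $Z_1^\Lambda$ during $(s_{r-n},s_r]$.

By the symmetry $\mathbf x\mapsto\mathbf 1-\mathbf x$, it suffices to treat the lower zones. In (A) we have $x_i(s)<x_i(s-1)$, so (1) gives
$$\omega x_j(s)\le[W(s-1)\mathbf x(s)]_i\le x_i(s).$$

For (B), let $m_i(k)=\min\{x_i(s):s_{r-k}\le s\le s_r\}$, which is nonincreasing in $k$. For $k\le n-2$, apply (3) with $a=s_{r-k-1}$ and $b\in[s_{r-k},s_r]$. Then $\pi\le1/e$, so for $j\in\mathcal N_i$,
$$m_i(k)\ge\tfrac12\omega\, m_j(k+1)\ge\omega^2m_j(k+1).$$
Some $i$ has $m_i(0)<\omega^M$, and every $j$ has a path of at most $n-1$ links to $i$. Hence $m_j(n-1)\le\omega^{M-2n+2}\le\omega^\Lambda/4$, proving (B).

*Step 2: counting swings.* A *signal* is a pair $p=(i,\ell)$ of an agent and a level. Its *colour* $c_p(s)\in\{0,1\}$ records which of $Z_0^\ell,Z_1^\ell$ was visited most recently by $x_i$, up to and including time $s$. By (B), colours are defined for $s_n\le s\le s_K$.

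A *flip* of $p$ is a time $s\in(s_n,s_K]$ with $c_p(s)\ne c_p(s-1)$. Let $F_p$ be the number of flips. Again by (B),
$$\text{every signal flips during }(s_{r-n},s_r],\qquad 2n\le r\le K. \tag{6}$$

Say that $q=(j,k)$ *leads* $p=(i,\ell)$ if $k<\ell$ and $j\in\mathcal N_i\cup\{i\}$. By (A) and the nesting of the zones, we then have $c_q(s)=c_p(s)$ at every flip $s$ of $p$. Consequently,
$$q\text{ flips an odd number of times in }(s,s'] \tag{7}$$
whenever $s<s'$ are consecutive flips of $p$. On any time interval, $p$ therefore flips at most once more than $q$. Chaining this along a path of the backbone gives:

- **(C)** For any agents $i,j$ and levels $\ell\ge k+n$, on any time interval, $(i,\ell)$ flips at most $n$ more times than $(j,k)$.

By (2) and (5), in each round some agent travels a distance less than $2$. Its signal of level $0$ flips at most six times during $(s_r,s_{r+1}]$, since the agent must travel at least $1/3$ between flips. By (C), every signal $p$ of level at least $n$ satisfies
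$$F_p\le(n+6)K\le4nK. \tag{8}$$

*Step 3: a moment at which the swings interlace.* Put $B=(n+1)^2$ and $D=B+2n$, so that $n+KD\le\Lambda$. By (8), the $K$ differences
$$F_{(1,n+aD)}-F_{(1,n+(a+1)D)},\qquad 0\le a<K,$$
sum to at most $4nK$. Hence $F_{(1,\ell_0)}-F_{(1,\ell_0+D)}\le4n$ for some $\ell_0=n+aD$.

From now on, consider only the $nB$ signals whose levels satisfy $\ell_0+n\le\ell<\ell_0+n+B$. By (C), each of them obeys
$$F_{(1,\ell_0+D)}-n\le F_p\le F_{(1,\ell_0)}+n .$$
Their flip counts therefore differ by at most $6n$.

A *gap* of $p$ is an interval $[s,s')$ between consecutive flips of $p$. If $q$ leads $p$, call the gap *bad for $q$* when $q$ flips at least three times in $(s,s']$. If there are $b$ such gaps, (7) gives $F_q\ge F_p-1+2b$, so $b\le3n$.

Consider the $K-3n+1$ times $s_r$ with $2n\le r\le K-n$. By (6), each lies in a gap of every signal, and no gap contains more than $n$ of them. The bad gaps of all leading pairs together contain at most
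$$(nB)^2\cdot3n\cdot n=3n^4(n+1)^4<K-3n+1$$
of these times. Fix one, $t$, that lies in no bad gap.

Write $c_p=c_p(t)$, and let $\sigma_p$ be the first flip of $p$ after $t$. We claim that, whenever $q$ leads $p$,
$$c_q=c_p\ \Rightarrow\ \sigma_q\le\sigma_p,\qquad\quad c_q\ne c_p\ \Rightarrow\ \sigma_p<\sigma_q. \tag{9}$$
Indeed, let $[s,\sigma_p)$ be the gap of $p$ containing $t$. Then $c_q(s)=c_p$, and $q$ flips exactly once in $(s,\sigma_p]$. This flip comes after $t$ in the first case, and no later than $t$ in the second.

*Step 4: extracting a carousel.* For a fixed agent $i$, the colour $c_{(i,\ell)}$ changes at most once as $\ell$ increases. Otherwise there are signals $p_1,p_2,p_3$ of this agent, at increasing levels, with $c_{p_1}=c_{p_3}\ne c_{p_2}$. Then (9) gives $\sigma_{p_3}<\sigma_{p_2}<\sigma_{p_1}\le\sigma_{p_3}$, which is absurd.

Split the $B$ levels into $n+1$ blocks of $n+1$ consecutive levels. In one block $\{\ell,\dots,\ell+n\}$, no agent's colour depends on the level. Let $\mathcal S$ be the set of agents of colour $1$ in this block. Both zones of level $\Lambda$ are occupied at time $t$, so $\emptyset\ne\mathcal S\ne\mathcal V$.

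Suppose that a directed cycle of $\mathcal G^{\mathcal S}$ meets both colours. Split it into maximal paths of one colour, running from $u_a$ to $v_a$, with $a$ indexed cyclically. Each is a path of $\mathcal G$ with at most $n-1$ links. Each link $v_a\to u_{a+1}$ of the cycle is the reversal of a link $u_{a+1}\to v_a$ of $\mathcal G$. Apply the first part of (9) along the path, raising the level at each step, and the second part to the reversed link. This gives
$$\sigma_{(u_a,\ell)}\le\sigma_{(v_a,\ell+n)}<\sigma_{(u_{a+1},\ell)}\quad\text{for all }a,$$
which is impossible around a cycle.

By Lemma 1(a), $\mathcal G$ has a carousel, contrary to the hypothesis. ∎

The constants are not optimized. What matters is that they do not depend on how many events a round contains. We can now answer the first part of Problem 1.

**Theorem 2.** *Let $W(s)\equiv W$, with $\mathcal G_W$ strongly connected. The following are equivalent.*

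*(a) $\mathcal G_W$ has no carousel.*

*(b) There is a constant $C$, depending only on $W$, such that for every $\mathbf x(0)$, every stubbornness sequence and every $i$,*
$$\sum_{s=0}^\infty|x_i(s+1)-x_i(s)|\le C\,d(0).$$

*(c) The opinions converge for every $\mathbf x(0)$ and every stubbornness sequence.*

*(d) The opinions converge for every $\mathbf x(0)$ and every feedback $\theta_i(s)=g_i(\mathbf x(s))$ with continuous $g_i:\mathbb R^n\to(0,1]$.*

*(e) Every trajectory along which all agents are persistent achieves consensus.*

*Moreover, suppose that $\mathcal G_W$ has a carousel. Then, for any levels $\bar\theta_i\in(0,1)$ and any $\mathbf x(0)$ with $d(0)>0$, there is a two-mode sequence under which every agent is persistent and no agent's opinion converges.*

*Proof.* Assume (a). Theorem 1 gives (e). Let $H=\max_kH_{\{k\}}$. By (2), (5) and Lemma 3, no agent travels more than $(H+2)d(s_r)$ in round $r$. Summing with Theorem 1 gives (b), with $C=(H+2)K\omega^{-M}$. Clearly (b) implies (c), and (c) implies (d).

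Now let $\phi$ be a carousel. We prove the last assertion, which rules out (e), and then rule out (d).

*Step 1: a rotating profile.* For $a\in\mathbb R$, let $b_i(a)=1$ if $a-\phi_i\in[0,1)$ modulo $2$, and $b_i(a)=0$ otherwise. Let $a_0<a_1<\cdots$ be the nonnegative numbers congruent modulo $1$ to some $\phi_i$. Put
$$\mathbf b^k=\mathbf b(a_k),\qquad\mathcal C_k=\{i:\phi_i\equiv a_k \text{ modulo } 1\}.$$
Then $\mathbf b^k$ and $\mathbf b^{k-1}$ differ exactly on $\mathcal C_k$, and every agent belongs to infinitely many $\mathcal C_k$. Also $\mathcal C_k\ne\mathcal V$, since otherwise all advances would be integers, hence zero, and $\phi$ would be constant.

Let $i\in\mathcal C_k$ and $j\in\mathcal N_i$. Modulo $2$, the number $a_k-\phi_i$ equals $0$ or $1$, and $a_k-\phi_j$ exceeds it by an advance in $[0,1)$. Thus $b_j^k=b_i^k$, so
$$[W\mathbf b^k]_i=b_i^k,\qquad i\in\mathcal C_k. \tag{10}$$

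*Step 2: following the profile.* Let $P_k$ be the FJ matrix in which the agents of $\mathcal C_k$ have stubbornness $\bar\theta_i$ and the others are fully stubborn. By Lemma 3 with $\mathcal R=\mathcal V\setminus\mathcal C_k$, the vectors $P_k^m\mathbf b^{k-1}$ converge as $m\to\infty$. Their limit $\mathbf z$ agrees with $\mathbf b^k$ outside $\mathcal C_k$, and satisfies $z_i=[W\mathbf z]_i$ on $\mathcal C_k$. By (10) and the maximum principle, $\mathbf z=\mathbf b^k$. Choose $m_k\ge1$ with
$$\|P_k^{m_k}\mathbf b^{k-1}-\mathbf b^k\|_\infty<2^{-k-2}. \tag{11}$$

Start from $\mathbf b^0$, and let stage $k=1,2,\dots$ consist of $m_k$ applications of $P_k$. Stochastic matrices do not increase the maximum norm, so stage $k$ ends within $1/4$ of $\mathbf b^k$. Every agent is persistent, and every opinion is infinitely often below $1/4$ and infinitely often above $3/4$.

*Step 3: arbitrary initial opinions.* The initial vectors from which the sequence of Step 2 converges form a proper subspace $\mathcal K$. Let $Q_i$ be the FJ matrix in which only agent $i$ compromises. By (1),
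$$Q_i\mathbf z-\mathbf z=\kappa_i[(W-I)\mathbf z]_i\,\mathbf e_i,\qquad \kappa_i=\frac{1-\bar\theta_i}{1-(1-\bar\theta_i)w_{ii}}>0. \tag{12}$$

Let $\mathcal X$ be the span of $\mathbf x(0)$ and its images under finite products of the $Q_i$. Since $d(0)>0$, we have $(W-I)\mathbf x(0)\ne\mathbf 0$, so $\mathcal X$ contains some $\mathbf e_j$. By (12), it then contains $\mathbf e_i$ for every link $j\to i$. Hence $\mathcal X=\mathbb R^n$, and some finite product takes $\mathbf x(0)$ outside $\mathcal K$.

Follow this product by the sequence of Step 2. The resulting trajectory does not converge, and by Lemma 2 none of its coordinates does.

*Step 4: continuous feedback.* Repeat Step 2 with susceptibility $\beta_k$ on $\mathcal C_k$ and $\beta_{k+1}$ elsewhere, starting from $\beta_1=1/2$. Given $\beta_k$, first choose $m_k$ so that (11) holds with $\beta_{k+1}=0$. By continuity, it still holds for some $\beta_{k+1}\in(0,\beta_k/2)$.

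The trajectory from $\mathbf b^0$ again oscillates, and now $\theta_i(s)\to1$. All $P(s)$ have positive entries, so $d(s)$ decreases strictly to a limit $d_\infty$. Define $f_i=1$ on $[0,d_\infty]$ and $f_i(d(s))=\theta_i(s)$. Interpolate linearly, and keep $f_i$ constant beyond $d(0)$. The feedback $g_i(\mathbf x)=f_i(\max_jx_j-\min_jx_j)$ is continuous and generates this trajectory. Hence (d) fails. ∎

**Remark 2.** Theorem 2 extends to any stochastic $W$: statement (c) holds if and only if no strong component without incoming links has a carousel. Such components evolve autonomously, which gives necessity. For sufficiency, apply (b) to each of them, and Lemma 3 with $\mathcal R$ equal to their union.

**Remark 3.** The convergence theorem of [1] also covers networks with a carousel, and there it does not follow from ours. Theorem 2 shows that, on exactly those networks, convergence depends on the choice of feedback rule.

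In *asynchronous DeGroot averaging*, one agent $i$ at a time replaces $x_i$ by $[W\mathbf x]_i$. An update order is *fair* if every agent appears infinitely often.

**Corollary 1.** *Let $\mathcal G_W$ be strongly connected. Asynchronous DeGroot averaging achieves consensus for every initial vector and every fair order if and only if $\mathcal G_W$ has no carousel.*

*Proof.* In (12), $\kappa_i$ can take any value in $(0,1)$. Each asynchronous update is therefore a limit of FJ matrices, and the bounds of Lemma 3 and Theorem 2(b) carry over on every finite horizon.

Without a carousel, the opinions thus converge. By fairness the limit satisfies $\mathbf z=W\mathbf z$, so it is a consensus. With a carousel, repeat Step 2 above, updating the agents of $\mathcal C_k$ cyclically during stage $k$. ∎

We turn to the second part of Problem 1, allowing the network to vary. Let $\mathcal U$ be the set of agents that are not persistent.

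**Theorem 3.** *Let Assumption 1 hold with a backbone that has no carousel, and fix the sequences $W(s)$ and $\Theta(s)$. Consensus is achieved from every $\mathbf x(0)$ if and only if $|\mathcal U|\le1$. If $|\mathcal U|\ge2$, it is achieved only from a proper subspace of initial vectors.*

*Proof.* If $\mathcal U=\emptyset$, apply Theorem 1. If $\mathcal U=\{k\}$, then $x_k(s)$ converges by (2), and Lemma 2 applies.

Now let $i,j\in\mathcal U$ be distinct. Choose $T$ such that $\sum_{s\ge T}\alpha_i(s)$ and $\sum_{s\ge T}\alpha_j(s)$ are both below $1/3$. The matrices $P(s)$ are invertible, so some $\mathbf x(0)$ gives $\mathbf x(T)=\mathbf e_i$. By (2), $x_i(s)>2/3$ and $x_j(s)<1/3$ for all $s\ge T$. The subspace of initial vectors that achieve consensus is therefore proper. ∎

The sufficiency part applies to any feedback, by taking the sequences that the trajectory generates. Under the hypotheses of Theorem 3, every two-mode voting process thus either achieves consensus or leaves at least two agents permanently intransigent.

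If $W$ is fixed, (4) and Theorem 2(b) also give $\sum_s\alpha_i(s)|\rho_i(s+1)|<\infty$. The limit then satisfies $x_i=[W\mathbf x]_i$ for all $i\notin\mathcal U$. On carousel-free networks, this extends the limit formula of [1] to all feedback rules.

Our last result concerns how hard the graph condition is to test, and how often it holds.

**Theorem 4.**

*(a) Deciding whether a strongly connected digraph has a carousel is NP-complete. Hence deciding statement (c) of Theorem 2 for a rational $W$ is coNP-complete.*

*(b) Let each link be present independently with probability $p=(\log n+c_n)/n$, where $c_n\to\infty$. With probability tending to one, the digraph is strongly connected and has no carousel.*

*Proof.* (a) The set $\mathcal S$ of Lemma 1(a) is a certificate that can be checked in polynomial time. Klostermeyer [20] proved that it is NP-complete to decide whether a digraph $\mathcal D$ can be made acyclic by pushing a set of nodes. By Lemma 1(b), this asks whether $\mathcal D$ has a strict seating. We may assume that $\mathcal D$ has $N\ge2$ nodes, none isolated.

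Complete each link $j\to i$ of $\mathcal D$ to a directed triangle $j\to i\to z\to j$, using a new node $z$. List these triangles, and join each to the next by a *tube*. A tube is a sequence of directed triangles
$$u_1^k\to u_2^k\to u_3^k\to u_1^k,\qquad 0\le k\le6N,$$
whose first and last members are the given triangles and whose other members have new nodes. It also has the links
$$u_a^k\to u_a^{k+1}\to u_{a+1}^k,\qquad 0\le k<6N,$$
with $a$ read modulo $3$. The resulting digraph $\mathcal G$ is strongly connected and has polynomial size.

In a seating, the advances around a directed triangle sum to $0$ or $2$, so they are all zero or all positive. If one triangle occupies a single seat, Remark 1 forces the adjacent triangles in each tube onto that seat, in both directions. The seating is then constant. Every carousel of $\mathcal G$ therefore restricts to a strict seating of $\mathcal D$.

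Conversely, take a strict seating of $\mathcal D$ with advances at least $1/N$. For a link of advance $g$, seat its node $z$ so that both new links have advance $1-g/2$. All advances in the listed triangles now lie in $[1/N,1)$.

For each tube, lift the seats of its end triangles to real numbers $y_1<y_2<y_3<y_1+2$ and $y'_1<y'_2<y'_3<y'_1+2$, with $y'_1-y_1\in[2,4)$. Then $0<y'_a-y_a<6$ for all $a$. Seat $u_a^k$ at
$$y_a+\frac{k}{6N}(y'_a-y_a).$$
By convexity, the advances within each triangle lie in $[1/N,1)$. Each link $u_a^k\to u_a^{k+1}$ has advance in $(0,1/N)$, so $u_a^{k+1}\to u_{a+1}^k$ has advance in $(0,1)$. This is a carousel of $\mathcal G$. The claim about $W$ follows from Theorem 2, by giving the links into each node equal weights.

(b) It suffices to show that, with probability tending to one, every seating is constant. Indeed, a digraph that is not strongly connected has a nonempty proper set with no incoming links, which can be seated at $0$ with all other nodes at $1/2$. Suppose that a nonconstant seating exists.

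- *Case 1: every seat holds fewer than $n/9$ agents.* Some arc of length $2/3$ holds at least $n/3$ agents. Split it into an earlier and a later part, each holding at least $n/9$ agents. No link goes from the later part to the earlier one. The probability that two such sets exist is at most $3^ne^{-pn^2/81}\to0$.

- *Case 2: some seat holds a set $\mathcal A$ of $n-m$ agents, with $1\le m\le8n/9$.* By Remark 1, no other agent has links both to and from $\mathcal A$. Using $\binom nm\le(en/m)^m$ and $n^{m/n}\le2m$, the probability that such a set exists is, for large $n$, at most
$$\sum_{1\le m\le8n/9}\binom nm\big(2e^{-p(n-m)}\big)^m\le\sum_{m\ge1}\big(4e^{1-c_n/9}\big)^m\to0 .$$

Both cases have vanishing probability, which proves (b). ∎

## IV. Conclusion

On a fixed strongly connected network, a carousel is the only obstruction to convergence of the concatenated FJ model under arbitrary stubbornness feedback. Without one, opinions travel a uniformly bounded distance, and disagreement survives only if at least two agents have finite total susceptibility. The latter conclusion also holds on time-varying networks with a carousel-free backbone. With a carousel, switching between two stubbornness modes is enough to keep every opinion moving forever. It remains open to find the optimal constants in Theorem 1, and to determine exactly which voting rules prevent oscillation on a given network with a carousel.

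## References

[1] L. Wang, J. Swartling Sennhed, D. Ohlin, and E. Tegling. Intransigence or compromise: concatenated opinion dynamics with voting feedback. arXiv:2611.21113, 2026.

[2] N. E. Friedkin and E. C. Johnsen. Social influence networks and opinion change. *Advances in Group Processes*, 16:1–29, 1999.

[3] Y. Tian and L. Wang. Opinion dynamics in social networks with stubborn agents: An issue-based perspective. *Automatica*, 96:213–223, 2018.

[4] L. Wang, C. Bernardo, Y. Hong, F. Vasca, G. Shi, and C. Altafini. Consensus in concatenated opinion dynamics with stubborn agents. *IEEE Trans. Automatic Control*, 68(7):4008–4023, 2023.

[5] C. Bernardo, L. Wang, F. Vasca, Y. Hong, G. Shi, and C. Altafini. Achieving consensus in multilateral international negotiations: The case study of the 2015 Paris Agreement on climate change. *Science Advances*, 7(51):eabg8068, 2021.

[6] D. Ohlin, F. Bencherki, and E. Tegling. Achieving consensus in networks of increasingly stubborn voters. In *Proc. IEEE CDC*, pages 3531–3537, 2022.

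[7] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[8] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis. Convergence in multiagent coordination, consensus, and flocking. In *Proc. IEEE CDC*, pages 2996–3000, 2005.

[9] A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff. Fully asynchronous push-sum with growing intercommunication intervals. arXiv:1802.08634, 2018.

[10] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Automatic Control*, 50(2):169–182, 2005.

[11] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automatic Control*, 58(1):214–218, 2013.

[12] B. Charron-Bost. Orientation and connectivity based criteria for asymptotic consensus. arXiv:1303.2043, 2013.

[13] A. V. Proskurnikov, G. Calafiore, and M. Cao. Recurrent averaging inequalities in multi-agent control and social dynamics modeling. arXiv:1910.14465, 2019.

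[14] J. Paz, S. Knight, C. Ramírez, C. Rocha, and F. Valencia. Consensus via generating sets in multi-agent opinion dynamics under changing influence, bias, and partial synchrony. arXiv:2612.29749, 2026.

[15] D. Elboim, Y. Peres, and R. Peretz. The asynchronous DeGroot dynamics. arXiv:2209.05764, 2022.

[16] V. D. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM J. Control and Optimization*, 52(5):2707–2726, 2014.

[17] A. Vladimirov, L. Elsner, and W.-J. Beyn. Stability and paracontractivity of discrete linear inclusions. *Linear Algebra and its Applications*, 312:125–134, 2000.

[18] E. Goles and M. Noual. Disjunctive networks and update schedules. *Advances in Applied Mathematics*, 48:646–662, 2012.

[19] D. Bokal, G. Fijavž, M. Juvan, P. M. Kayll, and B. Mohar. The circular chromatic number of a digraph. *J. Graph Theory*, 46:227–240, 2004.

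[20] W. F. Klostermeyer. Pushing vertices and orienting edges. *Ars Combinatoria*, 51:65–75, 1999.
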